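# Trading States for Inputs: Limits of Robust Stutter Abstraction for Controller Synthesis with Disturbance

Claude

*Autonomous unpublished manuscript*

**Abstract.** The robust stutter bisimulation quotient of a system with disturbance can have very few states, but it may need exponentially many control inputs. This paper determines how far this cost can be avoided. Every finite system with $n$ states, $k$ inputs and $N$ equivalence classes is shown to be robust stutter bisimilar to a system with at most $n/t+N$ states and $k^t$ inputs, for every integer $t\ge1$. In the worst case, no other abstraction does better. For every fixed integer $c\ge2$ and $0<\varepsilon<1$, there are systems with $N+1$ classes and $n+N$ states, where $n=N^c$, for which every sound and complete abstraction with $k^t$ inputs has $\Omega(n/t)$ states, for all $t\le N^{1-\varepsilon}$. Below this size, a sound abstraction loses almost all of a random family of enforceable safety specifications. A related construction gives the same bound for abstractions tailored to one formula of length $O(N)$, provided that their controllers can be refined state by state, as under alternating simulation. The bounds need no complexity assumption, and the first also holds for a three-dimensional linear system.

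*Key words:* Controller synthesis; Abstraction; Disturbances; Linear temporal logic; Lower bounds.

## 1 Introduction

Controller synthesis for a large or continuous system is commonly carried out on a finite *abstraction*. An abstraction is *sound* if the specifications enforceable on it are enforceable on the concrete system, and *complete* if the converse holds. A synthesis algorithm has to consider both the states and the control inputs of the abstraction, so both should be few.

For the classical relations these two goals do not conflict. A quotient modulo *alternating bisimulation* (Alur et al., 1998; Tabuada, 2009) needs no more inputs than the concrete system. Gleizer et al. (2022) show that states and transitions can be minimised simultaneously modulo *alternating simulation equivalence*. More states can be merged if specifications are written in Linear Temporal Logic without the next operator ($\mathrm{LTL}_{\setminus\circ}$), as done by Mohajerani et al. (2021) for systems without disturbance. Cranen et al. (2018) study stutter quotients of turn-based parity games, which are again game graphs and so have at most quadratically many edges.

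Krook et al. (2022) combine stuttering and disturbance in the *robust stutter bisimulation* relation. Its quotient is sound and complete for all of $\mathrm{LTL}_{\setminus\circ}$. However, the inputs of the quotient are formulas that refer to sets of equivalence classes, and there can be exponentially many of them. This raises the question whether a different abstraction could have nearly as few states and a moderate number of inputs, perhaps by giving up some completeness or by concentrating on one specification. Lower bounds on abstraction size are given by Delimpaltadakis and Gleizer (2025), but they concern the accuracy of abstractions of autonomous systems and do not involve inputs.

This paper answers the question negatively and gives the rate at which states can be exchanged for inputs. Raising the number of inputs from $k$ to $k^t$ always allows each class of a finite system to be shrunk by a factor of $t$, up to rounding. On the systems constructed here, which have $N+1$ classes and polynomially many states, this is optimal up to a constant factor among *all* sound and complete abstractions, for $t\le N^{1-\varepsilon}$. The range is nearly the largest possible, since the quotient needs only $2^{N+1}$ inputs. With other parameters, the quotient of a system with about $n$ states has only $(\log n)^{O(1)}$ states, while every sound and complete abstraction with at most $2^{N^{1-\varepsilon}}$ inputs has at least $n^{1-\varepsilon}$ states.

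The proof treats an abstraction as a monotone circuit with cycles and follows the approximation method of Razborov (1985). It borrows the probabilistic closure of Rossman (2014), the branching argument of Jukna (1999) and Berg and Ulfberg (1999), and the passage to a spread subfamily used by Alweiss et al. (2021). Lower bounds on binary AND gates in cyclic monotone circuits are given by Cavalar and Oliveira (2025), building on Karchmer (1993). Applying such bounds to states with $m$ inputs loses a factor of $m$. The new step, Lemma C.3, loses only a factor proportional to $\log m/\log k$, which makes the trade-off tight.

Section 2 fixes notation and Section 3 states the problem. Section 4 gives the upper bound, and Sections 5 and 6 give the lower bounds. Section 7 treats a linear system, and Section 8 concludes. The proofs are collected in the appendices.

## 2 Preliminaries

### 2.1 Transition systems and controllers

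Write $[N]=\{1,\dots,N\}$. A *transition system* $G=\langle S,\Sigma,\delta,S^\circ,\mathrm{AP},L\rangle$ has states $S$, inputs $\Sigma$, transitions $\delta\subseteq S\times\Sigma\times S$, initial states $S^\circ$, and a labelling $L\colon S\to2^{\mathrm{AP}}$. Let
$$\mathrm{Post}(s,\sigma)=\{s'\mid(s,\sigma,s')\in\delta\},\qquad \mathrm{Pre}(Q)=\{s\mid\exists\sigma.\ \emptyset\ne\mathrm{Post}(s,\sigma)\subseteq Q\}.$$
An input $\sigma$ is *enabled* at $s$ if $\mathrm{Post}(s,\sigma)\neq\emptyset$. All systems are assumed deadlock-free, so every state has an enabled input. Since inputs can be renamed state by state, $G$ is said to have *at most $m$ inputs* if at most $m$ are enabled at each state.

A *controller* is a map $C\colon S^+\to2^\Sigma$ that always allows some enabled input. It *permits* a path fragment $s_0s_1\cdots$ if each $s_{i+1}$ is a successor of $s_i$ under an input in $C(s_0\cdots s_i)$.

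Formulas of $\mathrm{LTL}_{\setminus\circ}$ have the usual semantics (Baier and Katoen, 2008), with until $\mathcal U$, weak until $\mathcal W$, eventually $\Diamond$ and always $\Box$. A controller *enforces* $\varphi$ from $s$ if all permitted infinite fragments from $s$ satisfy $\varphi$. It enforces $\varphi$ *on $G$* if it does so from every initial state. Two finite fragments are *stutter equivalent* if their label sequences agree after consecutive repetitions are removed.

### 2.2 Robust stutter bisimulation

A *superblock* of an equivalence relation $\mathcal R$ on $S$ is a union of classes. A *step formula* from a class $P$ is $P\,\mathcal U\,T$ or $P\,\mathcal W\,T$, where $T$ is a superblock disjoint from $P$ and state sets are read as propositions.

**Definition 1** (Krook et al., 2022). An equivalence relation $\mathcal R$ is a *robust stutter bisimulation* if equivalent states have equal labels, and every step formula from a class $P$ is enforceable either from all states of $P$ or from none. Two systems are *robust stutter bisimilar*, $G\approx\tilde G$, if their disjoint union has such a relation in which each initial state of either system is equivalent to an initial state of the other.

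The states of the *quotient* $G/\mathcal R$ are the classes, and the inputs enabled at $P$ are the step formulas enforceable from $P$. A quotient with $N$ states therefore has at most $2^N$ inputs.

**Theorem 1** (Krook et al., 2022, Sections 5 and 7, Appendices A and C).

1. For disjoint $P,T\subseteq S$, the sets of states from which $P\,\mathcal W\,T$ and $P\,\mathcal U\,T$ are enforceable are the greatest and the least fixpoint of $Q\mapsto T\cup(P\cap\mathrm{Pre}(Q))$, respectively. Positional controllers suffice.
2. If $\mathcal R$ is a robust stutter bisimulation, then $G\approx G/\mathcal R$, and the same $\mathrm{LTL}_{\setminus\circ}$ formulas are enforceable from equivalent states. Likewise, the same formulas are enforceable on robust stutter bisimilar systems.
3. Let $\mathcal R$ be a robust stutter bisimulation, $(s,\tilde s)\in\mathcal R$, and $\tilde C$ a controller. Some controller $C$ enforces from $s$ every $\mathrm{LTL}_{\setminus\circ}$ formula that $\tilde C$ enforces from $\tilde s$. Moreover, each finite fragment from $s$ permitted by $C$ visits the same sequence of classes, up to repetitions, as some finite fragment from $\tilde s$ permitted by $\tilde C$.

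## 3 The Size of an Abstraction

To cover every abstraction method, soundness is defined without reference to any relation between states.

**Definition 2.** Let $G$ and $\tilde G$ have the same propositions. Then $\tilde G$ is a *sound* abstraction of $G$ if every $\mathrm{LTL}_{\setminus\circ}$ formula enforceable on $\tilde G$ is enforceable on $G$. It is *complete* if the converse holds.

**Size Problem.** Given $G$ and $m$, find the least number of states of a sound and complete abstraction of $G$ with at most $m$ inputs.

It may be enough that one given formula $\varphi$ remains enforceable. Some link between the two systems must then be required, as otherwise any single path satisfying $\varphi$ would serve as an abstraction. The following link is what controller refinement usually provides.

**Definition 3.** A state $\tilde s$ is *dominated* by a state $s$ if every $\mathrm{LTL}_{\setminus\circ}$ formula enforceable from $\tilde s$ is enforceable from $s$. An abstraction $\tilde G$ of $G$ is *refinable* if for every controller $\tilde C$ for $\tilde G$ there is a controller $C$ for $G$ such that:

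1. $C$ enforces on $G$ every $\mathrm{LTL}_{\setminus\circ}$ formula that $\tilde C$ enforces on $\tilde G$;
2. every finite fragment $\rho$ from an initial state permitted by $C$ is stutter equivalent to a finite fragment $\tilde\rho$ from an initial state permitted by $\tilde C$, where the last state of $\tilde\rho$ is dominated by that of $\rho$.

An *alternating simulation* from $\tilde G$ to $G$ is a relation between equally labelled states with two properties. Every initial state of $G$ is related to an initial state of $\tilde G$. For related $\tilde s,s$ and each $\tilde\sigma$ enabled at $\tilde s$, some $\sigma$ enabled at $s$ is such that every state of $\mathrm{Post}(s,\sigma)$ is related to a state of $\mathrm{Post}(\tilde s,\tilde\sigma)$.

**Proposition 2.** If $G\approx\tilde G$, or if there is an alternating simulation from $\tilde G$ to $G$, then $\tilde G$ is refinable.

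**Guided Size Problem.** Given $G$, an enforceable formula $\varphi$, and $m$, find the least number of states of a refinable abstraction with at most $m$ inputs on which $\varphi$ is enforceable.

## 4 Between the system and its quotient

Instead of merging a whole class, its states can be merged in groups of $t$. An abstract input then chooses one concrete input for each member of the group.

**Definition 4.** Let $\mathcal R$ be a robust stutter bisimulation on a finite system $G$, and let $t\geq1$ be an integer. A pair $(s,\sigma)$ with $\sigma$ enabled at $s$ is *leaving* if $\mathrm{Post}(s,\sigma)$ is disjoint from the class of $s$. Split each class $P$ into $\lceil|P|/t\rceil$ nonempty *groups* of at most $t$ states. Order the groups of $P$ cyclically, and write $B^+$ for the group after $B$.

The states of $G_t$ are the groups. A group has the label of its members, and is initial if it contains an initial state. An input at a group $B\subseteq P$ is a map $\alpha$ that assigns an enabled input to each $s\in B$. Its successors are:

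- all groups of each class $P'\neq P$ that meets $\mathrm{Post}(s,\alpha(s))$ for some $s\in B$;
- the group $B^+$, unless some pair $(s,\alpha(s))$ is leaving.

**Theorem 3.** Let $G$ be finite with at most $k$ inputs. Then $G_t\approx G$, and $G_t$ has at most $k^t$ inputs and $\sum_{P\in S/\mathcal R}\lceil|P|/t\rceil\le|S|/t+|S/\mathcal R|$ states.

With this construction, a polynomial increase in the number of inputs saves only a constant factor in states. The next section shows that nothing better is possible in general.

## 5 Lower bound for sound abstractions

From now on, $d,k,N,n,t$ are integers such that
$$d\ge5,\qquad k\ge(8d)^4,\qquad k^4\le N\le n\le k^{d-1},\qquad 1\le t\le N/k^4, \tag{1}$$
and $K=(6d)^{5d}$.

### 5.1 Ring systems

A *table* $E$ is a list of $k$-element sets $E_1,\dots,E_n\subseteq[N]$, called *rows*. The $\sigma$-th smallest element of $E_i$ is written $E_i(\sigma)$. A set $A\subseteq[N]$ is a *hitting set* if it meets every row.

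**Definition 5.** The *ring system* $G_E$ has unlabelled states $s_1,\dots,s_n$ and *exits* $z_1,\dots,z_N$, where $L(z_j)=\{p_j\}$. The initial state is $s_1$, the inputs are $[k]$, and, with $s_{n+1}=s_1$,
$$\mathrm{Post}(s_i,\sigma)=\{s_{i+1},\,z_{E_i(\sigma)}\},\qquad \mathrm{Post}(z_j,\sigma)=\{z_j\}.$$

At each step the controller opens one exit of the current row, and a binary disturbance decides whether it is taken. The safety specification that allows only the exits in $A\subseteq[N]$ is
$$\varphi_A\equiv\Box\bigwedge_{j\notin A}\neg p_j .$$

**Proposition 4.** The classes $\{s_1,\dots,s_n\},\{z_1\},\dots,\{z_N\}$ form a robust stutter bisimulation on $G_E$. The formula $\varphi_A$ is enforceable on $G_E$ if and only if $A$ is a hitting set.

**Example 1.** For illustration, disregard (1) and take the four rows $\{1,2\}$, $\{3,4\}$, $\{5,6\}$, $\{7,8\}$. There are 16 minimal hitting sets, so the quotient has 16 inputs at the ring class even after implied formulas are removed. For $t=1,2,4$, Definition 4 represents the ring by $4,2,1$ states with $2,4,16$ inputs, respectively. $\square$

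The quotient is much smaller than the system only if $n$ is much larger than $N$, and then the rows must overlap. The following condition limits the overlap.

**Definition 6.** A table is *sparse* if

- (S1) $\sum_{i\in F}|E_i\cap H|\le d\,(|H|+|F|)$ for all $F\subseteq[n]$ and $H\subseteq[N]$ with $|H|\le N/k^2$;
- (S2) every $j\in[N]$ belongs to at most $n/k$ rows.

**Proposition 5.** Under (1), a table with independent, uniformly random rows is sparse with probability at least $1-1/k$.

### 5.2 The trade-off

An arbitrary abstraction of $G_E$ need not resemble a ring. It may share states between overlapping rows, contain any cycles, and give each input any number of successors. The only use made of soundness is the following.

**Definition 7.** A state of a system whose propositions include $p_1,\dots,p_N$ is *faithful* to $E$ if none of the formulas $\varphi_{[N]\setminus E_i}$, $i\in[n]$, is enforceable from it.

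Let $\mathbf A$ be a random subset of $[N]$ that contains each element independently with probability $k^{-1/2}$.

**Proposition 6.** Assume (1) and let $E$ be sparse. Let $\tilde G$ have at most $k^t$ inputs and at most $2n/(Kt)$ states. Then the probability that $\varphi_{\mathbf A}$ is enforceable from some faithful state of $\tilde G$ is at most $1/n$.

The proof identifies, for each row, the states at which the abstraction finishes checking that row. It then shows that a state with $k^t$ inputs can do so for fewer than $Kt/4$ rows. This leads to the main result.

**Theorem 7.** Assume (1) and let $E$ be sparse.

1. The formula $\varphi_{\mathbf A}$ is enforceable on $G_E$ with probability at least $1-1/n$.
2. On any fixed sound abstraction of $G_E$ with at most $k^t$ inputs and at most $n/(Kt)$ states, it is enforceable with probability at most $1/n$.
3. The least number $r$ of states of a sound and complete abstraction of $G_E$ with at most $k^t$ inputs satisfies
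$$\frac n{Kt}<r\le\Big\lceil\frac nt\Big\rceil+N .$$

**Corollary 8.** Fix $0<\varepsilon<1$.

1. For every integer $c\ge2$ there are ring systems with $N\to\infty$, $n=N^c$ and $k\le N^\varepsilon$ such that $r=\Theta(n/t)$ for all integers $1\le t\le N^{1-\varepsilon}$. The constants depend only on $c$ and $\varepsilon$.
2. There are ring systems with $n\to\infty$ and $N=(\log n)^{O(1)}$ for which every sound and complete abstraction with at most $2^{N^{1-\varepsilon}}$ inputs has at least $n^{1-\varepsilon}$ states.

In both cases the quotient has $N+1$ states and at most $2^{N+1}$ inputs.

## 6 Lower bound for a given formula

Theorem 7 leaves open that a small abstraction could be built once the specification is known. To exclude this, the choice of $A$ is moved into the system. The disturbance first announces a set $A$. The controller must then either accept it and enforce $\varphi_A$, or reject it by exhibiting a row that $A$ misses.

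**Definition 8.** The system $G_E^*$ extends $G_E$ as follows.

- The states $s_i$ receive the label $\{\mathsf{acc}\}$.
- There are unlabelled states $y_0,\dots,y_N$, and states $y'_j$ labelled $\{a_j\}$ for $j\in[N]$. The only initial state is $y_0$.
- For $j\in[N]$, the state $y_{j-1}$ has one input, with successors $y_j$ and $y'_j$. The state $y'_j$ has one input, with successor $y_j$.
- There is a second ring $s'_1,\dots,s'_n$ labelled $\{\mathsf{rej}\}$. At $s'_i$, one input leads to $s'_{i+1}$, cyclically. A second input has the successors $z_j$ for $j\in E_i$.
- The state $y_N$ has two inputs, one leading to $s_1$ and one to $s'_1$.

A path *announces* the set of those $j$ for which it visits $y'_j$. The specification, of length $O(N)$, is
$$\varphi^*\equiv\bigwedge_j\big((\neg a_j\,\mathcal U\,\mathsf{acc})\to\Box\neg p_j\big)\ \wedge\ \Big(\Diamond\mathsf{rej}\to\Big(\big(\Diamond\bigvee_jp_j\big)\wedge\bigwedge_j(\Diamond a_j\to\Box\neg p_j)\Big)\Big).$$

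**Theorem 9.** Assume (1) and let $E$ be sparse. Then $G^*_E$ has a robust stutter bisimulation with $3N+3$ classes, and $\varphi^*$ is enforceable on $G_E^*$. Let $r^*$ be the least number of states of a refinable abstraction of $G_E^*$ with at most $k^t$ inputs on which $\varphi^*$ is enforceable. Then
$$\frac{2n}{Kt}<r^*\le2\Big\lceil\frac nt\Big\rceil+3N+1 .$$

By Proposition 2, this bound applies to every specification-guided procedure whose output is related to the concrete system by alternating simulation or robust stutter bisimulation.

## 7 Linear system example

The lower bound also occurs with linear dynamics and interval constraints. Assume (1), let $E$ be sparse, and consider
$$x_1(\tau+1)=w(\tau),\qquad x_2(\tau+1)=x_1(\tau),\qquad x_3(\tau+1)=u(\tau),$$
with state $x\in[1,n+2)^2\times[1,k+1)$, input $u\in[1,k+1)$ and disturbance $w\in[1,n+2)$. The table is encoded in the labelled regions, each of which is a union of unit boxes:

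- $P=\{x_1<n+1\}$ is unlabelled and is the set of initial states;
- $Z_j=\{x_1\ge n+1,\ x_2<n+1,\ E_{\lfloor x_2\rfloor}(\lfloor x_3\rfloor)=j\}$ is labelled $\{p_j\}$;
- $I=\{x_1\geq n+1,\ x_2\ge n+1\}$ is labelled $\{\mathsf{idle}\}$.

Consider a state in $P$ with $\lfloor x_1\rfloor=i$. Under input $u$, its successors are points of $Z_{E_i(\lfloor u\rfloor)}$, and points of $P$ with every possible value of $\lfloor x_1\rfloor$. Hence no formula $P\,\mathcal U\,T$ is enforceable from $P$. The formula $P\,\mathcal W\,T$ is enforceable exactly when $\{j\mid Z_j\subseteq T\}$ is a hitting set, whatever the starting point.

Outside $P$, every input has successors in both $P$ and $I$ and nowhere else. So a step formula from $Z_j$ is enforceable exactly when $T\supseteq P\cup I$. From $I$, the enforceable step formulas are $I\,\mathcal W\,T$ with $T\supseteq P$.

The partition into at most $N+2$ regions is therefore already a robust stutter bisimulation, and the refinement algorithm of Krook et al. (2022) terminates without a split. Also, $\varphi_A$ is enforceable exactly when $A$ is a hitting set. This is the only property of $G_E$ used for the lower bounds in Theorem 7. Thus every sound and complete abstraction of this linear system with at most $k^t$ inputs has more than $n/(Kt)$ states.

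## 8 Conclusions

The large input set of the robust stutter bisimulation quotient cannot in general be removed by a better construction. On the systems of Corollary 8(1), every sound abstraction with polynomially many inputs either keeps a constant fraction of the concrete states or loses almost all of the random safety specifications. The simple grouping of Section 4 is optimal for these systems, up to a constant factor, until the number of inputs is nearly exponential in the number of classes.

The results are asymptotic worst-case bounds. They count states and inputs, and do not rule out compact symbolic representations. It remains open what the trade-off is for $t>N/k^4$, whether $K$ must grow with $d$, and whether Theorem 9 holds for abstractions that are sound but not refinable.

## A Refinement and the upper bound

**Proof of Proposition 2.** Let $G\approx\tilde G$. For each initial state of $G$, choose an equivalent initial state of $\tilde G$ and apply Theorem 1(3) in the union. Let $C$ use the resulting controller on histories that start in that state. Matching fragments are stutter equivalent and end in equivalent states, so domination follows from Theorem 1(2).

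Given an alternating simulation, let $C$ maintain an abstract fragment permitted by $\tilde C$ that is related to the concrete history step by step. It takes an enabled input $\tilde\sigma$ allowed by $\tilde C$, applies a matching $\sigma$, and extends the abstract fragment by a $\tilde\sigma$-successor related to the observed state. The two fragments have the same labels, which gives condition 1 of Definition 3. The construction can be started from any related pair, so an abstract state is dominated by each concrete state related to it. This gives condition 2. $\square$

**Proof of Theorem 3.** The counts are immediate. The system $G_t$ is deadlock-free, because a leaving pair has a successor in another class. For a superblock $T$, let $\hat T$ be the set of its groups. It suffices to show that the sets $P\cup\hat P$ are the classes of a robust stutter bisimulation on the union of $G$ and $G_t$. Labels and initial states match by construction.

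Fix a class $P$ and a superblock $T$ disjoint from it. Call a pair $(s,\sigma)$ with $s\in P$ *good* if $\emptyset\ne\mathrm{Post}(s,\sigma)\subseteq P\cup T$. Two facts hold in $G$.

- *$P\,\mathcal W\,T$ is enforceable from $P$ if and only if every state of $P$ has a good pair.* If every state has one, choosing these inputs enforces the formula. A state without one cannot enforce it, and then no state of $P$ can, by Definition 1.
- *$P\,\mathcal U\,T$ is enforceable from $P$ if and only if some pair is good and leaving.* Such a pair enforces the formula from its own state, so it is enforceable from all of $P$. If there is no such pair, then $P\cap\mathrm{Pre}(T)=\emptyset$, and the least fixpoint in Theorem 1(1) is $T$.

As $P\,\mathcal U\,T$ implies $P\,\mathcal W\,T$, the existence of a good leaving pair implies that every state of $P$ has a good pair.

In $G_t$, an input $\alpha$ at a group of $P$ has all its successors in $\hat P\cup\hat T$ exactly when all pairs $(s,\alpha(s))$ are good. Call such an input good. A controller that enforces $\hat P\,\mathcal W\,\hat T$ or $\hat P\,\mathcal U\,\hat T$ uses only good inputs until $\hat P$ is left. There are three cases.

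1. *Some pair is good and leaving.* Choose good pairs at all states of $P$, including this one. A path then follows the cyclic order until it enters $\hat T$, which happens at the latest on leaving the group of that pair. Both formulas are enforceable from every group of $P$.
2. *Every state has a good pair, but no good pair is leaving.* Good inputs enforce $\hat P\,\mathcal W\,\hat T$. Every good input at $B$ has the successor $B^+$, so $\hat P\,\mathcal U\,\hat T$ is enforceable from no group of $P$.
3. *Some state $s$ has no good pair.* Then no good pair is leaving, and again every good input at $B$ has the successor $B^+$. The disturbance can therefore lead the path to a group without a good input, such as the group of $s$. Neither formula is enforceable from any group of $P$.

In each case the groups of $P$ agree with the states of $P$. $\square$

## B Properties of ring systems

**Proof of Proposition 4.** Only the class $P=\{s_1,\dots,s_n\}$ needs checking. Let $T=\{z_j\mid j\in A\}$. Every controller permits the path that circles the ring forever, so $P\,\mathcal U\,T$ is enforceable from no state of $P$.

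If $A$ is a hitting set, opening an exit in $A\cap E_i$ at each $s_i$ enforces $P\,\mathcal W\,T$. If $A\cap E_i=\emptyset$, every controller permits a path that follows the ring to $s_i$ and then takes an exit outside $T$. Neither argument depends on the starting state. Finally, $\varphi_A$ and $P\,\mathcal W\,T$ hold on the same paths from $P$. $\square$

**Proof of Proposition 5.** Any $b$ prescribed distinct incidences $j\in E_i$ all occur with probability at most $(k/N)^b$.

For (S1), fix $H$ and $F$ of sizes $1\le h\le N/k^2$ and $f\ge1$, and put $b=d(h+f)\ge\mathrm ef$. The probability of at least $b$ incidences between them is at most
$$\binom{hf}{b}\Big(\frac kN\Big)^b\le\Big(\frac{\mathrm ehfk}{bN}\Big)^b\le\Big(\frac{hk}N\Big)^b\le k^{-d(h+f)}.$$
There are at most $N^hn^f\le k^{(d-1)(h+f)}$ such pairs of sets. So (S1) fails with probability at most $\sum_{h,f\ge1}k^{-h-f}=(k-1)^{-2}$.

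For (S2), put $b=\lceil n/k\rceil\ge k^3\ge d+1$. Some element lies in at least $b$ rows with probability at most
$$N\binom nb\Big(\frac kN\Big)^b\le N\Big(\frac{\mathrm ek^2}N\Big)^b\le k^{d-1-b}\le k^{-2}.$$
The two bounds sum to less than $1/k$. $\square$

## C Proof of Proposition 6

Fix $E$ and $\tilde G$ as in the proposition, and put
$$q=k^{-1/2},\qquad \ell=8d^2,\qquad v=4t+\ell,\qquad\theta=2k^{-2d^2},\qquad\beta=4dv(4\ell)^{2d}.$$
By (1), $8dq\le k^{-1/4}$, $v\le9d^2t$ and $18d^2\le k$. Therefore
$$(8dq)^\ell\le\theta/2,\qquad k^t(2dq)^v\le\theta/2,\qquad 2vk\le N/k^2, \tag{C.1}$$
$$\beta\le36d^3(6d)^{4d}\,t\le Kt/4. \tag{C.2}$$

### C.1 Guards

A *guard assignment* $\Gamma$ gives each state $s$ of $\tilde G$ a family $\Gamma(s)$ of subsets of $[N]$, called its *guards*. Each guard has at most $2d$ elements and may be empty. For $A\subseteq[N]$, let $W_\Gamma(A)$ be the largest state set $Q$ such that $Q\subseteq\mathrm{Pre}(Q)$ and $A$ meets every guard of every state in $Q$. It exists because these conditions are preserved by unions.

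Let $\Gamma_0(s)=\{\{j\}\mid p_j\in L(s)\}$. By Theorem 1(1) with $T=\emptyset$, the set $W_{\Gamma_0}(A)$ consists of the states from which $\varphi_A$ is enforceable. The first lemma adds all guards that hardly ever matter.

**Lemma C.1.** There is a guard assignment $\Gamma$ with $\Gamma(s)\supseteq\Gamma_0(s)$ for all $s$ such that:

1. $\Pr[W_\Gamma(\mathbf A)\ne W_{\Gamma_0}(\mathbf A)]\le1/n$;
2. if $|X|\le2d$ and $\Pr[s\in W_\Gamma(\mathbf A)\text{ and }\mathbf A\cap X=\emptyset]\le\theta$, then $X\in\Gamma(s)$.

*Proof.* Start with $\Gamma_0$. As long as some pair $s,X$ violates property 2 for the current assignment, add $X$ to $\Gamma(s)$. This changes $W_\Gamma(A)$ only if $s\in W_\Gamma(A)$ and $A\cap X=\emptyset$, which has probability at most $\theta$.

There are at most $n$ states and at most $N^{2d}\le n^{2d}$ possible guards, so the process stops within $n^{2d+1}$ steps. Since $n^{2d+2}\le k^{2d^2-2}$, the probability of any change is at most $n^{2d+1}\theta\le1/n$. $\square$

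Fix this $\Gamma$. A state *covers* row $i$ if one of its guards is a subset of $E_i$. A state *completes* row $i$ if it does not cover $i$, but each of its enabled inputs has a successor that covers $i$.

**Lemma C.2.** If no state completes row $i$, then every faithful state covers row $i$.

*Proof.* Let $Q$ be the set of states that do not cover $i$. As none of them completes $i$, each has an enabled input whose successors all lie in $Q$. Thus $Q\subseteq\mathrm{Pre}(Q)$. No state of $Q$ is labelled by $p_j$ with $j\in E_i$, since it would have the guard $\{j\}$. Hence $\varphi_{[N]\setminus E_i}$ is enforceable from every state of $Q$, and $Q$ contains no faithful state. $\square$

### C.2 Each state completes few rows

**Lemma C.3.** Every state completes fewer than $\beta$ rows.

*Proof.* Suppose that $s$ completes all rows in $F\subseteq[n]$, where $|F|\ge\beta$.

*Step 1: a subfamily without frequent elements.* For $X\subseteq[N]$, let $F_X=\{i\in F\mid X\subseteq E_i\}$. Choose $X$ of maximum size subject to
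$$|X|\le2d\qquad\text{and}\qquad|F_X|\ge(4\ell)^{-|X|}|F|.$$
The empty set qualifies, so $X$ exists. Put $f=|F_X|$, and note that $f\ge4dv$.

If $|X|=2d$, then (S1) applied to $X$ and $F_X$ gives $2df\le d(2d+f)$. This means $f\le2d$, which is false. Hence $|X|<2d$. Define weights
$$\mu(j)=\frac{|\{i\in F_X\mid j\in E_i\}|}{f},\qquad\mu(Z)=\sum_{j\in Z}\mu(j).$$
The maximality of $X$ implies
$$\mu(j)<\frac1{4\ell}\qquad\text{for all }j\notin X. \tag{C.3}$$

The set $X$ lies in a row that $s$ does not cover, so $X\notin\Gamma(s)$. Let $\mathcal E$ be the event that $s\in W_\Gamma(\mathbf A)$ and $\mathbf A\cap X=\emptyset$. By Lemma C.1(2), $\Pr[\mathcal E]>\theta$. The remaining steps show the opposite.

*Step 2: the choice of input contributes little.* For each input $\sigma$ enabled at $s$ and each $i\in F_X$, fix a guard $Y_{\sigma,i}\subseteq E_i$ of some state in $\mathrm{Post}(s,\sigma)$. It exists because $s$ completes $i$. If $s\in W_\Gamma(\mathbf A)$, then some enabled input $\sigma$ has all its successors in $W_\Gamma(\mathbf A)$. For that input, $\mathbf A$ meets $Y_{\sigma,i}$ for every $i\in F_X$.

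For each $\sigma$, build a tree whose nodes carry subsets of $[N]$, with $\emptyset$ at the root. A node $Z$ is a leaf if $|Z|=v$ or if $Z$ meets every $Y_{\sigma,i}$. Otherwise, take the least $i\in F_X$ with $Z\cap Y_{\sigma,i}=\emptyset$, and give $Z$ the children $Z\cup\{j\}$ for $j\in Y_{\sigma,i}$. These trees do not depend on $\mathbf A$, and each has at most $(2d)^v$ nodes of size $v$. Let $\mathcal E_1$ be the event that $\mathbf A$ contains a node of size $v$ of some tree. By (C.1),
$$\Pr[\mathcal E_1]\le k^t(2dq)^v\le\theta/2 .$$

If $\mathbf A$ meets every $Y_{\sigma,i}$, then the tree of $\sigma$ can be descended through subsets of $\mathbf A$ until a node has size $v$ or meets every $Y_{\sigma,i}$. So on $\mathcal E\setminus\mathcal E_1$ there is a set $Z\subseteq\mathbf A$ with $|Z|<v$ that meets every row of $F_X$. This set satisfies $\mu(Z)\ge1$ and $Z\cap X=\emptyset$. Let
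$$H=\{j\notin X\mid\mu(j)\ge1/(2v)\}.$$
The elements of $Z\setminus H$ have total weight less than $1/2$. Therefore $\mathcal E\setminus\mathcal E_1$ is contained in the event $\mathcal E_2$ that $\mu(\mathbf A\cap H)\ge1/2$. This event does not refer to any input.

*Step 3: the set $H$ has small total weight.* Since $\mu([N])=k$, it holds that $|H|\le2vk\le N/k^2$, so (S1) applies to $H$. Let $J=\sum_{i\in F_X}|E_i\cap H|=f\mu(H)$. Then $J\ge f|H|/(2v)\ge2d|H|$, and (S1) gives
$$J\le d|H|+df\le J/2+df.$$
Thus $\mu(H)\le2d$.

*Step 4: the event $\mathcal E_2$ is unlikely.* Let $M$ be the sum of $\mu(j_1)\cdots\mu(j_\ell)$ over all sequences of $\ell$ distinct elements of $\mathbf A\cap H$. Its expectation is at most $(q\mu(H))^\ell\le(2dq)^\ell$.

On $\mathcal E_2$, removing fewer than $\ell$ elements from $\mathbf A\cap H$ leaves weight at least $1/4$, by (C.3). Summing over $j_\ell,\dots,j_1$ in turn gives $M\ge4^{-\ell}$. By Markov's inequality and (C.1),
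$$\Pr[\mathcal E_2]\le(8dq)^\ell\le\theta/2 .$$
Hence $\Pr[\mathcal E]\le\Pr[\mathcal E_1]+\Pr[\mathcal E_2]\le\theta$, a contradiction. $\square$

### C.3 Faithful states rarely win

**Lemma C.4.** A state that covers at least $n/2$ rows has the empty set as a guard.

*Proof.* Suppose that $s$ covers at least $n/2$ rows and $\emptyset\notin\Gamma(s)$. The union of fewer than $\ell$ guards has fewer than $2d\ell$ elements. By (S2), it meets fewer than $2d\ell n/k\le n/2$ rows. Some row covered by $s$ is therefore disjoint from this union, and it contains a further, nonempty guard of $s$.

By induction, $s$ has $\ell$ pairwise disjoint guards. The set $\mathbf A$ meets all of them with probability at most $(2dq)^\ell\le\theta$. So $\Pr[s\in W_\Gamma(\mathbf A)]\le\theta$, and Lemma C.1(2) gives $\emptyset\in\Gamma(s)$, a contradiction. $\square$

**Proof of Proposition 6.** By Lemma C.3 and (C.2), the number of rows completed by some state is at most $\frac{2n}{Kt}\cdot\frac{Kt}4=n/2$. By Lemma C.2, every faithful state covers all other rows, and by Lemma C.4 it has the empty guard. So no faithful state belongs to $W_\Gamma(A)$, for any $A$. A faithful state can therefore belong to $W_{\Gamma_0}(\mathbf A)$ only if $W_{\Gamma_0}(\mathbf A)\neq W_\Gamma(\mathbf A)$. By Lemma C.1(1), this has probability at most $1/n$. $\square$

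## D Proofs of the lower bounds

**Proof of Theorem 7.** (1) The set $\mathbf A$ misses some row with probability at most $n(1-k^{-1/2})^k\le n\mathrm e^{-\sqrt k}$. This is at most $1/n$, because
$$2\ln n\le2d\ln k\le8dk^{1/4}\le\sqrt k.$$
The claim follows from Proposition 4.

(2) A sound abstraction $\tilde G$ has an initial state, as otherwise the false formula would be enforceable on it. Add a new unlabelled state with one input, whose successors are the initial states of $\tilde G$. The enlarged system has at most $2n/(Kt)$ states.

For every $A$, the formula $\varphi_A$ is enforceable from the new state exactly when it is enforceable on $\tilde G$. No set $[N]\setminus E_i$ is a hitting set, so the new state is faithful by soundness and Proposition 4. Now apply Proposition 6.

(3) The lower bound follows from parts 1 and 2, since $1-1/n>1/n$. The upper bound follows from Theorem 3, Proposition 4 and Theorem 1(2). $\square$

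**Proof of Corollary 8.** Let $a=\lceil4/\varepsilon\rceil$ and $N=k^a$, so that $k\le N^\varepsilon$ and $N/k^4\ge N^{1-\varepsilon}$. In both cases below, (1) eventually holds, and Proposition 5 provides a sparse table.

(1) Take $d=ac+1$ and $n=N^c$, and let $k\to\infty$. Then $K$ is constant. Also $n/t\ge N$, so Theorem 7(3) gives $n/(Kt)<r\le3n/t$.

(2) Take $b=\lceil6/\varepsilon\rceil$, $k=d^b$, $n=k^{d-1}$ and $t=N/k^4$, and let $d\to\infty$. Then $N=d^{ab}\le(\log_2n)^{ab}$ and $k^t\ge2^{N^{1-\varepsilon}}$. Moreover $K=n^{5/b+o(1)}$ and $t=n^{o(1)}$. Hence $n/(Kt)\ge n^{1-\varepsilon}$ for large $d$. $\square$

**Proof of Theorem 9.** Take the two rings as classes and all other states as singletons, which gives $3N+3$ classes. The first ring satisfies Definition 1 as in Proposition 4. In the second ring, the controller can move from any state to any other without leaving the ring, so all its states enforce the same step formulas.

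To enforce $\varphi^*$, the controller waits until a set $A$ has been announced. If $A$ is a hitting set, it moves to $s_1$ and enforces $\varphi_A$. Otherwise it follows the second ring to a state $s'_i$ with $E_i\cap A=\emptyset$ and applies the second input. In both cases $\varphi^*$ holds. The upper bound on $r^*$ now follows from Theorem 3, Theorem 1(2) and Proposition 2.

For the lower bound, let $\tilde G$ be refinable with at most $k^t$ inputs, and let $\tilde C$ enforce $\varphi^*$ on it. Let $C$ be given by Definition 3, so that $C$ enforces $\varphi^*$ on $G_E^*$. Fix a hitting set $A$, and let $\rho_A$ be the fragment from $y_0$ to $y_N$ that announces $A$. It is permitted by $C$, because each state before $y_N$ has only one input.

Suppose that $C$ permits $\rho_As'_1$. Since $\varphi^*$ then requires an exit to be reached, $C$ allows the second input at some $s'_i$ on a permitted continuation. It thereby permits an exit $z_j$ with $j\in A\cap E_i$, which violates $\varphi^*$. Hence $C$ permits $\rho_As_1$.

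By Definition 3, $\tilde C$ permits a fragment $\tilde\rho$ from an initial state that is stutter equivalent to $\rho_As_1$ and ends in a state $\tilde s$ dominated by $s_1$. As $s_1$ is faithful, so is $\tilde s$. The state $\tilde s$ is labelled $\mathsf{acc}$, and for $j\notin A$ no state of $\tilde\rho$ is labelled $a_j$. For such $j$, every permitted infinite extension of $\tilde\rho$ satisfies $\neg a_j\,\mathcal U\,\mathsf{acc}$, and therefore $\Box\neg p_j$. So the behaviour of $\tilde C$ after $\tilde\rho$ enforces $\varphi_A$ from $\tilde s$.

Thus $\varphi_A$ is enforceable from some faithful state of $\tilde G$ whenever $A$ is a hitting set. By Theorem 7(1), $\mathbf A$ is a hitting set with probability at least $1-1/n>1/n$. Proposition 6 shows that $\tilde G$ has more than $2n/(Kt)$ states. $\square$
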